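# Stirred Microcanonical Gradient Descent: Polynomial-Depth Flows to Maximum Entropy under a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Microcanonical gradient descent is a normalizing flow that needs no training and has an exact likelihood, but it loses entropy and in general misses the maximum entropy model. Langevin dynamics finds that model but has no tractable likelihood. We show that the two advantages can be combined. We add to each gradient step an explicit oscillatory field whose weights are drawn once and then fixed. Each step remains an invertible residual map of the data space, with no auxiliary variables.

For any smooth, dissipative annealing path of finite Wasserstein action, the flow reaches the endpoint to within $\varepsilon$ in total KL divergence, on average over the weights. Its depth is polynomial in the dimension, the regularity constants, the action and $1/\varepsilon$. With a mean-field objective, it reaches the maximum entropy model relative to white noise without knowing the Lagrange multipliers. This requires bounded derivatives of orders one to three for the energy, and a Poincaré inequality on a ball of multipliers containing the true one. For time series with bounded, smooth, finite-range potentials, we verify the inequality and obtain a cost polynomial in the length, for each fixed bound on the multipliers.

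## 1 Introduction

A generative model $q$ of a distribution $p$ must put its samples where $p$ is large, and must also spread them as widely as $p$ does. The reverse Kullback–Leibler divergence measures both:

$$
\mathcal D_{\rm KL}(q\,\|\,p)=-H(q)-\mathbb E_q[\log p(X)].
$$

Suppose we know only the expected value $\alpha$ of an energy $\Phi:\mathbb R^d\to\mathbb R^K$. Let $q_0=\mathcal N(0,\mathrm I_d)$ be white noise, and set

$$
p_\theta(x)\propto e^{-\theta\cdot\Phi(x)}q_0(x),\qquad \alpha_\theta=\mathbb E_{p_\theta}[\Phi].
$$

If $\alpha_\beta=\alpha$, then $p_\beta$ is the *macrocanonical ensemble*. It has the largest entropy relative to $q_0$ among the laws with mean energy $\alpha$.

The microcanonical gradient descent model (MGDM) of Bruna and Mallat [2] avoids estimating $\beta$. It applies gradient descent on $\frac12|\Phi-\alpha|^2$ to white noise. Häggbom, Karlsmark and Andén [1] viewed this descent as a normalizing flow, computed its likelihood, and found that its entropy collapses. Their mean-field version (MF–MGDM) moves a batch $\boldsymbol x=(x^{(1)},\dots,x^{(N)})$ along the gradient of

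$$
\overline L(\boldsymbol x)=\frac N2|r(\boldsymbol x)|^2,\qquad r(\boldsymbol x)=\frac1N\sum_{k=1}^N\Phi(x^{(k)})-\alpha .
$$

They prove a lower bound on its entropy that improves with $N$. The bound does not compare the model with $p_\beta$, and they leave better update steps and access to the forward divergence for future work.

The usual way to recover the missing entropy is to inject noise, which gives up the deterministic map and its likelihood. We show that this sacrifice is unnecessary.

1. **Annealing by a single diffeomorphism (Theorem 4.1).** Consider a smooth, dissipative path of densities with finite action. An explicit residual flow transports its first density to within $\varepsilon$ of its last in KL divergence. The depth is polynomial, and each layer uses one gradient evaluation. No convexity is assumed.
2. **Maximum entropy without multipliers (Theorems 5.1 and 5.2).** Suppose $\Phi$ has bounded derivatives of orders one to three, and the $p_\theta$ satisfy a Poincaré inequality on a ball containing $\beta$ with a margin. A stirred version of MF–MGDM then has divergence at most $\varepsilon$ per sample from $p_\beta$, with polynomial batch size and depth. One run also yields two flows on $\mathbb R^d$, within $\varepsilon$ of $p_\beta$ in reverse and in forward divergence respectively.
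3. **Time series (Corollary 5.3).** For bounded, smooth, finite-range potentials and a fixed bound on $\beta$, no mixing assumption is needed. The cost is polynomial in the length and in $1/\varepsilon$.

All guarantees hold on average over a one-time random choice of weights. The key ingredient is a field that is Gaussian white noise at each point when its weights are random, but nearly preserves the Gibbs measure when they are fixed.

Section 2 reviews earlier work. Section 3 explains why freezing ordinary Langevin noise fails. Section 4 introduces the stirred flow, and Section 5 applies it to maximum entropy models. Proofs are in the appendices.

## 2 Related work

Bruna and Mallat [2] show that the MGDM preserves symmetries of the maximum entropy measure, and note that it does not converge to that measure in general. A batch-averaged objective also appears in [3]. Moment guided diffusion [4] adds Brownian noise to a moment-matching drift. Its convergence to maximum entropy at large volatility is derived formally and proved for a regularized version, with a conjectured rate. It is a stochastic sampler and does not provide the density of its output.

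Freezing the random inputs of a Markov chain to obtain an invertible map goes back to Murray and Elliott [5] and Neal [6]. The closest work is that of Xu and Campbell [7]. They turn Metropolis-type kernels into measure-preserving bijections of an augmented space, and prove that mixtures of the iterates converge asymptotically in total variation. Our model is a single diffeomorphism of the data space, so its likelihood is that of the sample itself. Hodgkinson et al. [8] regard a stochastic differential equation with a fixed Brownian path as a flow.

Approximation results for flows include [9], for log-concave targets padded with Gaussian coordinates, and the constructive bounds in relative entropy of [10]. Deterministic diffusion samplers have polynomial guarantees when given accurate scores of the noised target and their Jacobians [11]. We know of no earlier polynomial KL bound for a flow on the data space built only from gradients of the annealed potential.

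We borrow several tools. Contractive residual layers are from [12], and our decomposition of the divergence is a form of Jarzynski's work identity [13, 14]. Incompressible random flows with Brownian one-point motion are classical [15], and measure-preserving diffusions are characterized in [16]. Our analysis of annealed Langevin dynamics through the action follows Guo, Tao and Chen [17]. The Poincaré inequality for the batch follows the method of Ledoux [18] and Wang [19]. The new ingredients are the field (3) and the cancellation in Lemma A.1.

## 3 Entropy collapse with frozen noise

### 3.1 An illustrative example

The unadjusted Langevin algorithm (ULA) for a potential $U$ on $\mathbb R^n$ is

$$
x_{t+1}=x_t-\gamma\nabla U(x_t)+\sqrt{2\gamma}\,\zeta_t,\qquad \zeta_t\sim\mathcal N(0,\mathrm I_n). \tag{1}
$$

Fixing the $\zeta_t$ turns it into a flow. Take $U(x)=|x|^2/2$ and $0<\gamma<1$, and start at the target $p=\mathcal N(0,\mathrm I_n)$. The output law is then $q_T=\mathcal N(b,(1-\gamma)^{2T}\mathrm I_n)$ for some $b$, so

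$$
\mathcal D_{\rm KL}(q_T\,\|\,p)\ge n(\gamma T-\tfrac12).
$$

The entropy collapses just as in plain gradient descent, because additive noise does not change the Jacobian.

### 3.2 KL divergence

Let $\pi_s=e^{-U_s}/Z_s$, $s\in[0,1]$, be a path of densities, and put $s_t=t/T$. Let $g_0,\dots,g_{T-1}$ be orientation-preserving diffeomorphisms, and let $G=g_{T-1}\circ\dots\circ g_0$. Define the *defect* of layer $t$ by

$$
\mathcal E_t(x)=U_{s_t}(g_t(x))-U_{s_t}(x)-\log\det J_{g_t}(x).
$$

It vanishes identically exactly when $g_t$ preserves $\pi_{s_t}$.

Take $X_0\sim\mu_0$ and $X_{t+1}=g_t(X_t)$. Apply the change of variables formula, telescope $U_1(X_T)-U_0(X_0)$, and use $\partial_s\log Z_s=-\mathbb E_{\pi_s}[\partial_sU_s]$. This gives

$$
\begin{aligned}
\mathcal D_{\rm KL}(G_\#\mu_0\,\|\,\pi_1)={}&\mathcal D_{\rm KL}(\mu_0\,\|\,\pi_0)+\sum_{t<T}\mathbb E[\mathcal E_t(X_t)]\\
&+\sum_{t<T}\int_{s_t}^{s_{t+1}}\Big(\mathbb E[\partial_sU_s(X_{t+1})]-\mathbb E_{\pi_s}[\partial_sU_s]\Big)\,ds .
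\end{aligned}\tag{2}
$$

If the layers have random weights, the average of the last sum depends only on the weight-averaged law of each $X_t$. It is therefore enough to find layers that move a single point as ULA does and have a small mean defect.

## 4 Stirred gradient descent

### 4.1 The model

Let $n\ge2$. Fix a permutation $j\mapsto j^+$ of the coordinates without fixed points, with inverse $j\mapsto j^-$. For a time series we use the cyclic time shift. Given weights $z\in\mathbb C^n$ and a frequency $\omega$, define real functions $u_j,v_j,a_j$ by

$$
u_j(x)+\mathrm i\,v_j(x)=z_j\,e^{\mathrm i\omega x_{j^+}},\qquad a_j(x)=\partial_jU(x)/\omega .
$$

The *stirring field* and the *stirred step* are

$$
\xi_j=u_j\cos a_{j^-}+v_{j^-}\sin a_{j^-},\qquad g(x)=x-\gamma\nabla U(x)+\sqrt{2\gamma}\,\xi(x). \tag{3}
$$

Suppose the real and imaginary parts of $z$ are independent standard Gaussians. Then so are all the $u_j(x)$ and $v_j(x)$, at any fixed $x$. Hence $\xi(x)\sim\mathcal N(0,\mathrm I_n)$, and a single point performs exactly the ULA step (1).

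Now fix $z$. The main part $u_j$ of $\xi_j$ does not depend on $x_j$. The small second term makes $\operatorname{div}\xi$ equal to $\xi\cdot\nabla U$ up to $O(1/\omega)$, so $e^{-U}\xi$ is nearly divergence-free.

All parameters are set by one integer $m$:

$$
T=m^{11},\qquad \gamma=m^{-9},\qquad \omega=m^{3/2}.
$$

The weights $z_{t,j}$ are independent Gaussians as above, conditioned on $|z_{t,j}|\le\omega$. Layer $g_t$ is (3) with potential $U_{s_t}$ and weights $z_t$. We call $G=g_{T-1}\circ\dots\circ g_0$ the *stirred flow* of the path. The same weights serve for all inputs, and $\mathbb E_z$ denotes the average over their initial draw.

### 4.2 An illustrative example – revisited

Return to $U(x)=|x|^2/2$. Averaged over the weights, the stirred flow produces the same Markov chain as in Section 3.1, apart from the truncation of $z$. With additive noise, the divergence was at least $n(m^2-\frac12)$. With stirring, the next theorem shows that its mean is $O(1/m)$.

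### 4.3 Theoretical KL bound

**Assumption A.** The potential $U_s(x)$ is $C^3$ in $x$, and $U$ and $\nabla U$ are continuously differentiable in $(s,x)$. There are $\Lambda\ge1$ and $\mathcal A\ge0$ such that:

1. *Smoothness.* $|\nabla U_s(0)|$, $\|\nabla^2U_s\|$ and $\|\nabla^3U_s\|$ are at most $\Lambda$, and $|\nabla\partial_sU_s(x)|\le\Lambda(1+|x|)$.
2. *Dissipativity.* $x\cdot\nabla U_s(x)\ge|x|^2/\Lambda-\Lambda$.
3. *Finite action.* Some vector field $f_s$ satisfies $\partial_s\pi_s+\operatorname{div}(\pi_sf_s)=0$ weakly, with $\int_0^1\mathbb E_{\pi_s}|f_s|^2ds\le\mathcal A$.

The field $f_s$ is used only in the proof. We say that $\pi$ has *Poincaré constant* $\kappa$ if $\operatorname{Var}_\pi(\varphi)\le\kappa\,\mathbb E_\pi|\nabla\varphi|^2$ for all smooth $\varphi$. The letter $C$ denotes absolute constants.

**Theorem 4.1.** *Let $n\ge2$, let Assumption A hold, and let $m\ge10\Lambda$. For every choice of weights, each $g_t-\mathrm{id}$ is $\frac12$-Lipschitz, so $G$ is a diffeomorphism of $\mathbb R^n$. Moreover,*

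$$
\mathbb E_z\,\mathcal D_{\rm KL}(G_\#\pi_0\,\|\,\pi_1)\le C(n\Lambda)^C\sqrt{1+\mathcal A}\;\,T^{-1/11}.
$$

*If conditions 1 and 2 hold and every $\pi_s$ has Poincaré constant $\kappa$, then condition 3 holds with $\mathcal A\le C(n\Lambda)^C\kappa$.*

The proof is in Appendices A and B. The theorem bounds the total divergence, without normalization by the dimension. By Markov's inequality, one draw of the weights meets ten times the bound with probability at least $0.9$.

Each layer is inverted by a fixed-point iteration with ratio $\frac12$. The likelihood can therefore be evaluated at any point, from the Jacobians in Appendix A.

The forward divergence is handled by reversing the path. If $G'$ is the stirred flow of $s\mapsto U_{1-s}$, then

$$
\mathcal D_{\rm KL}\big(\pi_1\,\|\,(G'^{-1})_\#\pi_0\big)=\mathcal D_{\rm KL}(G'_\#\pi_1\,\|\,\pi_0),
$$

so this divergence obeys the same bound. For this model, the likelihood of a data point is obtained in one pass through $G'$.

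## 5 Maximum entropy models

When $\beta$ is known, Theorem 4.1 can be applied to $U_s=|x|^2/2+s\beta\cdot\Phi$, provided this path satisfies Assumption A. Examples are Gaussian autoregressive models and smoothed wavelet $\ell^1$ norms with nonnegative multipliers, whose paths are strongly convex. We now treat unknown $\beta$.

**Assumption B.** We have $d\ge2$, and there are $\Lambda,R,\kappa\ge1$ such that:

1. $\Phi$ is $C^3$, and its derivatives of orders one to three have operator norm at most $\Lambda$.
2. $\alpha=\alpha_\beta$ for some $\beta$ with $|\beta|\le R-1$.
3. $p_\theta$ has Poincaré constant $\kappa$ for every $|\theta|\le R$.

The first condition is the regularity assumed in the entropy bound of [1], with one more derivative.

### 5.1 The mean-field flow

For $\delta>0$, put $\ell(r)=R\sqrt{\delta^2+|r|^2}$. On $\mathbb R^{Nd}$, consider the path

$$
U_s(\boldsymbol x)=\tfrac12|\boldsymbol x|^2+sN\ell(r(\boldsymbol x)). \tag{4}
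$$

Its stirred step is

$$
\boldsymbol x\mapsto(1-\gamma)\boldsymbol x-\frac{\gamma sR}{\sqrt{\delta^2+|r(\boldsymbol x)|^2}}\,\nabla\overline L(\boldsymbol x)+\sqrt{2\gamma}\,\xi(\boldsymbol x).
$$

This is the MF–MGDM step with a clipped step size, weight decay and stirring. We let $j\mapsto j^+$ act within each particle. The Jacobian is then block diagonal plus a matrix of rank at most $K$. As in [1], its determinant can be computed at a cost linear in $N$.

**Theorem 5.1.** *Let Assumption B hold, and let $\varepsilon\in(0,1)$. Choose*

$$
\delta=\frac{\varepsilon}{3R},\qquad N\ge\frac{72\,\kappa dR^3\Lambda^3}{\varepsilon^2},\qquad m\ge C\Big(\frac{Nd\Lambda R\kappa}{\varepsilon}\Big)^C .
$$

*Let $q=G_\#q_0^{\otimes N}$, where $G$ is the stirred flow of (4). Then*

$$
\mathbb E_z\Big[\frac1N\mathcal D_{\rm KL}\big(q\,\|\,p_\beta^{\otimes N}\big)+\mathbb E_q|r(\boldsymbol X)|\Big]\le\varepsilon .
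$$

The proof is in Appendix C. Identity (9) there also gives

$$
\mathbb E_z\Big|\frac1N\mathcal D_{\rm KL}\big(q\,\|\,q_0^{\otimes N}\big)-\mathcal D_{\rm KL}(p_\beta\,\|\,q_0)\Big|\le R\varepsilon .
$$

Thus the entropy of the flow relative to white noise, which can be estimated from its likelihood, matches the maximal one. The bounds hold for every larger $m$, so there is no optimal stopping depth to find.

### 5.2 A flow for a single sample

The residual at the end of one batch run determines an estimate $\hat\beta=\nabla\ell(r(\boldsymbol X_T))$ of the multipliers. Stirring along the path from $q_0$ to $p_{\hat\beta}$ then removes the coupling between samples.

**Theorem 5.2.** *Let Assumption B hold, and let $\varepsilon\in(0,1)$. There is a randomized procedure that is given $\Phi,\alpha,\Lambda,R,\kappa,\varepsilon$ and returns diffeomorphisms $F,F'$ of $\mathbb R^d$ with*

$$
\mathbb E\,\mathcal D_{\rm KL}(F_\#q_0\,\|\,p_\beta)\le\varepsilon,\qquad \mathbb E\,\mathcal D_{\rm KL}(p_\beta\,\|\,F'_\#q_0)\le\varepsilon .
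$$

*The maps $F$ and $F'^{-1}$ are stirred flows. Their depths, and the number of evaluations of $\Phi$ and $J_\Phi$ used to construct them, are at most $C(d\Lambda R\kappa/\varepsilon)^C$.*

The proof is in Appendix D.

### 5.3 Time series

Consider an energy built from a potential $\phi$ of range $\Delta$, with $d\ge\Delta+2$:

$$
\Phi(x)=\sum_{j\in\mathbb Z/d\mathbb Z}\phi(x_j,\dots,x_{j+\Delta}).
$$

We omit the usual factor $1/d$, so that multipliers are of order one.

**Corollary 5.3.** *Fix $R\ge1$ and a $C^3$ potential $\phi$ that is bounded together with its derivatives up to order three. For every target $\alpha=\alpha_\beta$ with $|\beta|\le R-1$, the conclusions of Theorems 5.1 and 5.2 hold with batch size and depth polynomial in $d$ and $1/\varepsilon$. The polynomial depends only on $\phi$, $\Delta$ and $R$.*

The proof is in Appendix E. The interaction need not be weak or convex.

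## 6 Limitations

The exponents are large and have not been optimized, and we report no experiments. Costs are counted in exact real arithmetic. Each layer is well conditioned, but our only bound on the Lipschitz constants of $G$ and $G^{-1}$ is exponential in the depth. Numerical inversion may therefore need a number of digits proportional to $T$.

With unknown multipliers, we require a Lipschitz energy and a Poincaré inequality, and entropy is measured relative to white noise. Quadratic energies are covered only when $\beta$ is known, and quartic energies are not covered. The reverse and forward bounds concern two different flows. Finally, the stirring field is not a gradient, so our theorems make no claim about the unmodified MF–MGDM.

## 7 Conclusions

Entropy collapse is not an unavoidable price of a deterministic, training-free sampler. An explicit oscillatory term lets a gradient step move points as Langevin dynamics does while nearly preserving the Gibbs measure. Under the smoothness and Poincaré assumptions above, this turns mean-field microcanonical gradient descent into an exact-likelihood flow that approaches maximum entropy at polynomial cost. It remains open whether the same can be achieved with a polynomial bound on the condition number of the whole flow.

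## A Appendix – The Jacobian determinant of a stirred step

In Appendices A and B, $P$ denotes a quantity bounded by $C(n\Lambda)^C$, which may change from line to line.

**Lemma A.1.** *Let $U=U_s$ satisfy condition 1 of Assumption A, and let $m\ge10\Lambda$. Then $\|J_g-\mathrm I\|\le\frac12$ everywhere. For each fixed $x$, the defect $\mathcal E(x)=U(g(x))-U(x)-\log\det J_g(x)$ satisfies*

$$
\mathbb E_z[\mathcal E(x)]\le P\gamma m^{-3}(1+|x|^3).
$$

*Proof.* Write $H=\nabla^2U(x)$, $c_j=\cos a_j$ and $\varsigma_j=\sin a_j$.

**The weights.** The truncated weights are rotation invariant, so $(u_j+\mathrm iv_j)_j$ has the law of $z$. The $2n$ variables $u_j,v_j$ are jointly symmetric and uncorrelated. Since $|z_j|^2/2$ is a standard exponential variable before truncation, their common variance is

$$
\sigma^2=1-\frac{\omega^2/2}{e^{\omega^2/2}-1}\in[1-4\omega^{-2},1].
$$

Truncation only lowers the moments of $|z_j|$. We also have $\mathbb E[\xi\xi^\top]=\sigma^2\mathrm I$ and $|\xi|\le|z|$.

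**The Jacobian.** We have $\partial_{j^+}u_j=-\omega v_j$ and $\partial_{j^+}v_j=\omega u_j$. Hence $J_\xi=M=M_1+M_2+M_3$, where

$$
(M_1)_{jk}=-\omega c_{j^-}v_j\,\mathbf 1_{k=j^+},\qquad
(M_2)_{jk}=\omega\varsigma_{j^-}u_{j^-}\mathbf 1_{k=j},\qquad
(M_3)_{jk}=\frac{H_{j^-k}\,Y_j}{\omega},
$$

and $Y_j=-\varsigma_{j^-}u_j+c_{j^-}v_{j^-}$. It follows that

$$
\|M\|\le(2\omega+\sqrt2\Lambda/\omega)\max_j|z_j|\le3\omega\max_j|z_j|.
$$

The matrix $B=J_g-\mathrm I=-\gamma H+\sqrt{2\gamma}M$ therefore satisfies

$$
\|B\|\le\gamma\Lambda+3\sqrt2\,m^{-3/2}\le\tfrac12,\qquad \mathbb E\|B\|^4\le P\gamma^2\omega^4 .
$$

**The log-determinant.** Expand

$$
\log\det(\mathrm I+B)=\operatorname{Tr}B-\tfrac12\operatorname{Tr}B^2+\tfrac13\operatorname{Tr}B^3+O(n\|B\|^4).
$$

Terms of odd degree in $M$ have mean zero. In particular, $\mathbb E\operatorname{Tr}B^3=O(P\gamma^2\omega^2)$. Thus

$$
\mathbb E\log\det J_g=-\gamma\operatorname{Tr}H-\gamma\,\mathbb E\operatorname{Tr}M^2+O(P\gamma^2\omega^4).
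$$

We compute the six terms of $\mathbb E\operatorname{Tr}M^2$. Three of them vanish:

- $\operatorname{Tr}M_1M_2=0$, because $M_1$ has zero diagonal.
- $\mathbb E\operatorname{Tr}M_1^2=0$, because it involves only products $v_jv_{j^+}$.
- $\mathbb E\operatorname{Tr}M_2M_3=0$, because $u_{j^-}$ is uncorrelated with $Y_j$.

For the other three, use $\mathbb E[v_jY_{j^+}]=\sigma^2c_j$ and $\mathbb E[YY^\top]=\sigma^2\mathrm I$. This gives

$$
\mathbb E\operatorname{Tr}M^2=\sigma^2\Big(\omega^2\sum_j\varsigma_j^2-2\sum_jc_{j^-}c_jH_{jj}+\omega^{-2}\sum_jH_{j^-j}^2\Big).
$$

**The cancellation.** Taylor's formula and $|\nabla U(x)|\le\Lambda(1+|x|)$ give

$$
\mathbb E[U(g(x))]-U(x)=-\gamma|\nabla U|^2+\gamma\sigma^2\operatorname{Tr}H+O\big(P\gamma^{3/2}(1+|x|^3)\big).
$$

Subtracting the mean log-determinant, we obtain

$$
\begin{aligned}
\frac{\mathbb E[\mathcal E(x)]}{\gamma}={}&\Big(\sigma^2\omega^2\sum_j\varsigma_j^2-|\nabla U|^2\Big)+(1-\sigma^2)\operatorname{Tr}H+2\sigma^2\sum_j(1-c_{j^-}c_j)H_{jj}\\
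&+O\Big(P(1+|x|^3)\big(\omega^{-2}+\gamma\omega^4+\gamma^{1/2}\big)\Big).
\end{aligned}
$$

The first term is nonpositive, since $|\sin a|\le|a|$. The second is at most $4n\Lambda/\omega^2$. The third is at most $2\Lambda|\nabla U|^2/\omega^2$, since $0\le1-\cos a\cos a'\le(a^2+a'^2)/2$. Finally, $\omega^{-2}=\gamma\omega^4=m^{-3}$ and $\gamma^{1/2}\le m^{-3}$. ∎

## B Appendix – Proof of Theorem 4.1

By Lemma A.1, each $g_t-\mathrm{id}$ is a contraction, so $G$ is a diffeomorphism with positive Jacobian determinant.

We prove a slightly stronger bound, which is needed in Appendix D. Let $\mu_0$ be either $\pi_0$ or any law with $\mathbb E_{\mu_0}|x|^4\le\Lambda$, and put $D_0=\mathcal D_{\rm KL}(\mu_0\|\pi_0)$. We show that

$$
\mathbb E_z\,\mathcal D_{\rm KL}(G_\#\mu_0\,\|\,\pi_1)\le D_0+P\Big(\sqrt{D_0}+\frac{\sqrt{1+\mathcal A}}{m}\Big). \tag{5}
$$

Subtracting a function of $s$, we may assume $U_s(0)=0$. Then $|\partial_sU_s(x)|\le\Lambda(1+|x|^2)$. Let $\mu_t$ be the law of $X_t$, averaged over the weights.

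**Step 1: Moments.** Integration by parts gives

$$
\mathbb E_{\pi_s}[x\cdot\nabla U_s]=n,\qquad \mathbb E_{\pi_s}[|x|^2\,x\cdot\nabla U_s]=(n+2)\,\mathbb E_{\pi_s}|x|^2 .
$$

By dissipativity, $\mathbb E_{\pi_s}|x|^4\le P$.

Since $\gamma\le1/(2\Lambda^3)$, dissipativity also gives

$$
|x-\gamma\nabla U_s(x)|^2\le(1-\gamma/\Lambda)|x|^2+3\gamma\Lambda .
$$

The law of $\xi(x)$ is symmetric and $|\xi|\le|z|$. Expanding the powers of $|g_t(x)|$, we get

$$
\begin{aligned}
\mathbb E_z|g_t(x)|^2&\le(1-\gamma/\Lambda)|x|^2+P\gamma,\\
\mathbb E_z|g_t(x)|^4&\le(1-\gamma/\Lambda)|x|^4+P\gamma(1+|x|^2).
\end{aligned}
$$

The point $X_t$ is independent of $z_t$. Iterating these bounds gives $\mathbb E_{\mu_t}|x|^4\le P$ for all $t$.

**Step 2: The averaged chain follows the path.** We use two standard results.

- *Superposition* [20]. Suppose a weakly continuous curve of probability measures solves $\partial_\tau\rho=\Delta\rho-\operatorname{div}(b\rho)$, with $\iint|b|\,d\rho_\tau\,d\tau<\infty$. Then it is the curve of marginals of a weak solution of $dY=b\,d\tau+\sqrt2\,dW$.
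- *Entropy of a drifted Brownian motion* [21]. If $w$ is adapted, the law of $W+\int_0^\cdot w\,d\tau$ has divergence at most $\frac12\mathbb E\int|w|^2d\tau$ from Wiener measure.

The total time is $\gamma T=m^2$. Put $s=\tau/m^2$ and $b=-\nabla U_s+f_s/m^2$. The curve $\rho_\tau=\pi_s$ solves the equation above, so there is a process $Y_\tau\sim\pi_s$ with drift $b$.

For $\tau\in[t\gamma,(t+1)\gamma)$, set $b'_\tau=-\nabla U_{s_t}(Y_{t\gamma})$. The points $Y_{t\gamma}$ then satisfy the annealed ULA recursion, driven by $W+2^{-1/2}\int(b-b')\,d\tau$. Let $\tilde\mu_t$ be the law of annealed ULA with Gaussian noise, started at $\pi_0$. Apply the second result conditionally on $Y_0$. Data processing gives

$$
\mathcal D_{\rm KL}(\pi_{s_t}\|\tilde\mu_t)\le\frac14\,\mathbb E\int_0^{m^2}|b-b'|^2d\tau .
$$

To bound the integral, note that

$$
|b-b'|^2\le\frac{3|f_s(Y_\tau)|^2}{m^4}+\frac{3\Lambda^2(1+|Y_\tau|)^2}{T^2}+3\Lambda^2|Y_\tau-Y_{t\gamma}|^2,
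$$

and that

$$
\mathbb E|Y_\tau-Y_{t\gamma}|^2\le2\gamma\int_{t\gamma}^{(t+1)\gamma}\mathbb E|b|^2\,d\tau'+4n\gamma,\qquad \int_0^{m^2}\mathbb E|b|^2d\tau\le Pm^2+\frac{2\mathcal A}{m^2}.
$$

Hence $\mathcal D_{\rm KL}(\pi_{s_t}\|\tilde\mu_t)\le P(1+\mathcal A)/m^2$.

We pass to the Hellinger distance $\mathsf h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{L^2}$. Its square is at most $\mathcal D_{\rm KL}(\mu\|\nu)$ and at most $\|\mu-\nu\|_{L^1}$, and it contracts under Markov kernels. There are three further errors to account for.

- With untruncated weights, the averaged stirred chain is exactly ULA. Truncation conditions on an event whose complement has probability at most $nTe^{-\omega^2/2}\le n/m^2$.
- Starting at $\mu_0$ instead of $\pi_0$ costs at most $\sqrt{D_0}$.
- We have $\|\partial_s\sqrt{\pi_s}\|_{L^2}^2=\frac14\operatorname{Var}_{\pi_s}(\partial_sU_s)\le P$, so $\mathsf h(\pi_s,\pi_{s'})\le P|s-s'|$.

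The triangle inequality now gives

$$
\mathsf h(\mu_t,\pi_s)\le\sqrt{D_0}+\frac{P\sqrt{1+\mathcal A}}{m}\qquad\text{whenever }|s-s_t|\le1/T. \tag{6}
$$

**Step 3: Conclusion.** Average (2) over the weights. All terms are integrable, by Step 1 and because the log-determinants are bounded. Lemma A.1 bounds the sum of the defects by

$$
T\cdot P\gamma m^{-3}=P/m .
$$

For the last sum in (2), the Cauchy–Schwarz inequality gives

$$
|\mathbb E_\mu\varphi-\mathbb E_\nu\varphi|\le\mathsf h(\mu,\nu)\sqrt{2\mathbb E_\mu\varphi^2+2\mathbb E_\nu\varphi^2}. \tag{7}
$$

Apply this with $\varphi=\partial_sU_s$, using Step 1 and (6). This proves (5), and the theorem is the case $\mu_0=\pi_0$.

**The Poincaré case.** For a test function $\varphi_s(x)$,

$$
\Big|\int_0^1\!\!\int\varphi_s\,\partial_s\pi_s\,dx\,ds\Big|
=\Big|\int_0^1\operatorname{Cov}_{\pi_s}(\varphi_s,\partial_sU_s)\,ds\Big|
\le\sqrt{P\kappa}\;\|\nabla\varphi\|_{L^2(\pi_s\,ds)} .
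$$

By the Riesz representation theorem, this functional equals $\iint f_s\cdot\nabla\varphi_s\,d\pi_s\,ds$ for a field $f$ of squared norm at most $P\kappa$. This is condition 3. ∎

## C Appendix – Proof of Theorem 5.1

The function $\ell$ is convex, with

$$
|\nabla\ell|\le R,\qquad \|\nabla^2\ell\|\le R/\delta,\qquad \|\nabla^3\ell\|\le CR/\delta^2 .
$$

The gradient of $N\ell(r(\boldsymbol x))$ has norm at most $R\Lambda\sqrt N$. Hence the path (4) satisfies conditions 1 and 2 of Assumption A, with a constant polynomial in $N,\Lambda,R,1/\delta$. It remains to control its action.

**Lemma C.1.** *Let Assumption B hold, and suppose that*

$$
\eta:=\frac{R\Lambda^2}{\delta N}\le\frac1{12\kappa(d+R\Lambda)} .
$$

*Then every $\pi_s$ on the path (4) has Poincaré constant $12\kappa$.*

*Proof.* **One particle.** Given the other particles, a particle has a law

$$
\rho(y)\propto\exp\big(-|y|^2/2-sN\ell(c+\Phi(y)/N)\big)
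$$

for some $c\in\mathbb R^K$. Put $\theta=s\nabla\ell(c+\Phi(0)/N)$, so that $|\theta|\le R$. Then $\rho=e^{-W}p_\theta$, where $W$ is Lipschitz and $|\nabla W(y)|\le\eta|y|$.

Take a test function $\varphi$, and add a constant so that $\varphi e^{-W/2}$ has mean zero under $p_\theta$. The Poincaré inequality for $p_\theta$ gives

$$
\mathbb E_\rho\varphi^2\le\kappa\,\mathbb E_\rho\big|\nabla\varphi-\tfrac12\varphi\nabla W\big|^2\le2\kappa\,\mathbb E_\rho|\nabla\varphi|^2+\frac{\kappa\eta^2}2\,\mathbb E_\rho[|y|^2\varphi^2].
$$

We have $-y\cdot\nabla\log\rho\ge(|y|^2-R^2\Lambda^2)/2$. Integration by parts therefore yields

$$
\tfrac12\mathbb E_\rho[(|y|^2-R^2\Lambda^2)\varphi^2]\le\mathbb E_\rho[d\varphi^2+2\varphi\,y\cdot\nabla\varphi]\le\mathbb E_\rho\big[d\varphi^2+\tfrac14|y|^2\varphi^2+4|\nabla\varphi|^2\big].
$$

Consequently,

$$
\mathbb E_\rho[|y|^2\varphi^2]\le(4d+2R^2\Lambda^2)\,\mathbb E_\rho\varphi^2+16\,\mathbb E_\rho|\nabla\varphi|^2 .
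$$

The assumption on $\eta$ implies $\kappa\eta^2(2d+R^2\Lambda^2)\le\frac12$ and $8\eta^2\le1$. Combining these estimates, $\rho$ has Poincaré constant $6\kappa$.

**The batch.** We use the integrated Bochner criterion [22, Section 4.8]. A density $\pi\propto e^{-U}$ with bounded $\nabla^2U$ has Poincaré constant $\kappa'$ if and only if, for all $\varphi\in C_c^\infty$,

$$
\mathbb E_\pi\big[\|\nabla^2\varphi\|_F^2+\nabla\varphi^\top\nabla^2U\,\nabla\varphi\big]\ge\frac1{\kappa'}\,\mathbb E_\pi|\nabla\varphi|^2 .
$$

The Hessian of (4) is a block-diagonal matrix plus the matrix $Q$ with blocks

$$
Q_{kl}=\frac sN\,J_\Phi(x^{(k)})^\top\,\nabla^2\ell(r)\,J_\Phi(x^{(l)}).
$$

We have $Q\succeq0$ and $\|Q_{kk}\|\le\eta$. Discard $Q$ and the off-diagonal blocks of $\nabla^2\varphi$. The left side of the criterion is then at least

$$
\sum_k\mathbb E_{\pi_s}\big[\|\nabla_{kk}^2\varphi\|_F^2+\nabla_k\varphi^\top(\nabla^2_{kk}U_s-Q_{kk})\nabla_k\varphi\big].
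$$

Applying the criterion to each conditional law bounds this from below by

$$
\Big(\frac1{6\kappa}-\eta\Big)\mathbb E_{\pi_s}|\nabla\varphi|^2\ge\frac1{12\kappa}\,\mathbb E_{\pi_s}|\nabla\varphi|^2 .\qquad∎
$$

The choice of $N$ in Theorem 5.1 meets the hypothesis of the lemma. Theorem 4.1 therefore gives $\mathbb E_z\mathcal D_{\rm KL}(q\|\pi_1)\le\varepsilon/3$ for the stated $m$.

To pass from $\pi_1$ to $p_\beta^{\otimes N}$, define

$$
\mathcal F(\mu)=\mathcal D_{\rm KL}(\mu\|q_0^{\otimes N})+N\,\mathbb E_\mu[\ell(r)].
$$

This equals $\mathcal D_{\rm KL}(\mu\|\pi_1)$ plus a constant, so

$$
\mathcal F(q)\le\mathcal F(p_\beta^{\otimes N})+\mathcal D_{\rm KL}(q\|\pi_1).
$$

For $|\theta|\le R$, the Poincaré inequality gives

$$
\|\operatorname{Cov}_{p_\theta}(\Phi)\|\le\kappa\Lambda^2,\qquad \mathbb E_{p_\theta}|\Phi-\alpha_\theta|^2\le\kappa d\Lambda^2. \tag{8}
$$

Hence the mean of $\ell(r)$ under $p_\beta^{\otimes N}$ is at most $R\delta+R\Lambda\sqrt{\kappa d/N}\le2\varepsilon/3$.

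The exponential form of $p_\beta$ gives the identity

$$
\frac1N\mathcal D_{\rm KL}(q\|p_\beta^{\otimes N})=\frac1N\mathcal D_{\rm KL}(q\|q_0^{\otimes N})-\mathcal D_{\rm KL}(p_\beta\|q_0)+\beta\cdot\mathbb E_q[r]. \tag{9}
$$

Using $\ell(r)\ge R|r|$, we conclude that

$$
\frac1N\mathcal D_{\rm KL}(q\|p_\beta^{\otimes N})+(R-|\beta|)\,\mathbb E_q|r|\le\frac{2\varepsilon}3+\frac1N\mathcal D_{\rm KL}(q\|\pi_1).
$$

Since $R-|\beta|\ge1$, averaging over the weights proves the theorem. ∎

## D Appendix – Proof of Theorem 5.2

Here $P'$ denotes a quantity bounded by $C(d\Lambda R\kappa)^C$. By (8), the map $\theta\mapsto\alpha_\theta$ is $\kappa\Lambda^2$-Lipschitz on the ball $|\theta|\le R$. On this ball, define

$$
S(\theta):=\mathcal D_{\rm KL}(p_\theta\|p_\beta)+\mathcal D_{\rm KL}(p_\beta\|p_\theta)=(\theta-\beta)\cdot(\alpha-\alpha_\theta)\le2R|\alpha_\theta-\alpha| . \tag{10}
$$

**Step 1: A reference multiplier.** Let $\theta_*$ minimize

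$$
\log\mathbb E_{q_0}[e^{-\theta\cdot\Phi}]+\theta\cdot\alpha-\delta\sqrt{R^2-|\theta|^2}
$$

over the ball. The last term has infinite slope at the boundary, so $\theta_*$ is interior. The first-order condition reads

$$
r_*:=\alpha_{\theta_*}-\alpha=\frac{\delta\,\theta_*}{\sqrt{R^2-|\theta_*|^2}},
$$

which is equivalent to $\theta_*=\nabla\ell(r_*)$.

Since $S(\theta_*)\ge0$, we have $(\theta_*-\beta)\cdot\theta_*\le0$. Hence $|\theta_*|\le|\beta|\le R-1$, and so $|r_*|\le R\delta$.

**Step 2: The batch estimates this multiplier.** Put

$$
b=\ell(r)-\ell(r_*)-\theta_*\cdot(r-r_*).
$$

The function $\ell$ is convex and its gradient is $(R/\delta)$-Lipschitz. Therefore

$$
\frac{\delta}{2R}|\nabla\ell(r)-\theta_*|^2\le b\le\frac R{2\delta}|r-r_*|^2 .
$$

The endpoint of (4) is $\pi_1\propto e^{-Nb}\,p_{\theta_*}^{\otimes N}$. Tilting by $e^{-Nb}$ can only lower the mean of $b$. With (8), this gives

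$$
\mathbb E_{\pi_1}|\nabla\ell(r)-\theta_*|^2\le\frac{R^2\kappa d\Lambda^2}{\delta^2N}.
$$

Run the stirred flow of (4) once, and set $\hat\beta=\nabla\ell(r(\boldsymbol X_T))$. Then $|\hat\beta|\le R$, and $S\le P'$ on that ball. By (10) and Pinsker's inequality,

$$
\mathbb E\,S(\hat\beta)\le P'\Big(\delta+\frac1{\delta\sqrt N}+\sqrt{\mathbb E_z\mathcal D_{\rm KL}(q\|\pi_1)}\Big).
$$

Given $\varepsilon_1\in(0,1)$, choose $\delta$, then $N$, then $m$, using Lemma C.1 and Theorem 4.1. This makes $\mathbb E\,S(\hat\beta)\le\varepsilon_1$ at a cost polynomial in $d\Lambda R\kappa/\varepsilon_1$.

**Step 3: The two flows.** Condition on $\hat\beta$. The path $U_s(y)=|y|^2/2+s\hat\beta\cdot\Phi(y)$ satisfies Assumption A with constants at most $P'$. Step 1 of Appendix B also gives $\mathbb E_{p_\beta}|y|^4\le P'$.

Let $F$ be the stirred flow of this path, with fresh weights and parameter $m'$. For $q'=F_\#q_0$,

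$$
\mathcal D_{\rm KL}(q'\|p_\beta)=\mathcal D_{\rm KL}(q'\|p_{\hat\beta})+\mathcal D_{\rm KL}(p_{\hat\beta}\|p_\beta)+(\beta-\hat\beta)\cdot(\mathbb E_{q'}\Phi-\alpha_{\hat\beta}).
$$

The last term is linear in $q'$. Its average over the weights is at most $P'/m'$, by (6) and (7) with $\varphi=(\beta-\hat\beta)\cdot(\Phi-\Phi(0))$. Hence

$$
\mathbb E\,\mathcal D_{\rm KL}(q'\|p_\beta)\le\varepsilon_1+P'/m'.
$$

Let $F'^{-1}$ be the stirred flow of the reversed path, which runs from $p_{\hat\beta}$ to $q_0$. Apply (5) with input law $p_\beta$, so that $D_0\le S(\hat\beta)$. This gives

$$
\mathbb E\,\mathcal D_{\rm KL}(p_\beta\|F'_\#q_0)=\mathbb E\,\mathcal D_{\rm KL}\big((F'^{-1})_\#p_\beta\,\|\,q_0\big)\le\varepsilon_1+P'\big(\sqrt{\varepsilon_1}+1/m'\big).
$$

The quantity $P'$ does not depend on $\varepsilon_1$ or $m'$. Choosing $\varepsilon_1$ polynomially small and $m'$ polynomially large completes the proof. ∎

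## E Appendix – Proof of Corollary 5.3

The derivatives of $\Phi$ of orders one to three are $O(d)$. It remains to bound $\kappa$.

We use two standard facts [22, Sections 4.2 and 4.3]. A product measure has the larger of the Poincaré constants of its factors. Tilting by $e^{-W}$ multiplies the constant by at most $e^{\sup W-\inf W}$.

Fix $|\theta|\le R$, and put $A=\exp\big(2(\Delta+1)R\|\phi\|_\infty\big)$. For an interval of sites, consider white noise tilted by the terms $\theta\cdot\phi$ whose windows lie inside that interval. A single site has Poincaré constant at most $A$.

Cutting an interval in half removes at most $\Delta$ terms and leaves a product measure, so it costs a factor of at most $A$. Opening the cycle $\mathbb Z/d\mathbb Z$ into an interval costs one more such factor. By induction,

$$
\kappa\le A^{\lceil\log_2d\rceil+2},
$$

which is polynomial in $d$. Assumption B therefore holds with polynomial constants, and Theorems 5.1 and 5.2 apply. ∎
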